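\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{amsmath,amssymb}

\title{Nearly Tight Round Bounds for Parallel Learning\\ from Randomly Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\grad{\nabla}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Prob{{\rm Prob}}
\def\what{\hat{w}}
\def\Ot{\tilde{O}}
\def\good{{\cal G}}
\def\one{{\bf 1}}
\def\dist{\operatorname{dist}}
\def\qed{\hfill$\square$}
\begin{document}

\maketitle

\begin{abstract}
Each of $P$ nodes holds $n$ independent examples from a common distribution. This paper proves worst-case lower bounds on the number of communication rounds needed to learn from such data. The bounds hold for all protocols within a bit budget, whatever they compute or send. For linear classifiers with squared hinge or logistic loss and condition number $\kappa$, the number of rounds is $\sqrt{\kappa/n}$ up to logarithmic factors. This result assumes at least logarithmically many nodes, a dimension $d$ of at least about $(\kappa/n)^{3/2}$, a budget of $n/{\rm poly}(P,\kappa/n)$ bits, and $n$ much larger than $d$. For general Lipschitz convex losses in sufficiently high dimension, we determine the best excess risk attainable with a given number of rounds, up to logarithmic factors in risk and rounds, even for very long messages. In particular, without smoothness about $\sqrt P$ rounds are necessary and sufficient to match the risk of the pooled data. A parallel SGD method attains both bounds.
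\end{abstract}

{\bf Introduction.}
Consider training a linear classifier on $N=nP$ examples $(x_i,y_i)$, where $x_i\in\R^d$, $\|x_i\|\le1$ and $y_i\in\{1,-1\}$. The objective is
\begin{equation}
f(w)=\frac{\lambda}{2}\|w\|^2+\frac1N\sum_i\ell_i(w),\qquad \ell_i(w)=l(y_i\,w\cdot x_i),
\label{obj}
\end{equation}
where $l$ is the squared hinge loss $\frac12(1-z)_+^2$ or the logistic loss $\ln(1+e^{-z})$. Write $\kappa=1/\lambda$, and let $w^\star$ and $f^\star$ be the minimizer and the minimum. The examples are dealt at random to $P$ nodes, $n$ to each. Independent sampling at the nodes is a special case, since it gives a random partition of the pooled examples.

Mahajan, Keerthi, Sundararajan and Bottou~\cite{mahajan2013} let each node run stochastic gradient descent (SGD) on its own examples, after correcting the local objective so that its gradient agrees with that of $f$. In their experiments this saves much communication over batch methods, but the saving shrinks as $P$ grows. Is that a defect of the method, or must every method pay for having fewer examples per node?

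Later work analyzed and accelerated the use of local data as a model of $f$~\cite{shamir2014,zhang2015,hendrikx2020}. Lee, Lin, Ma and Yang~\cite{lee2017} obtained about $\sqrt{\kappa/n}$ rounds by storing extra sampled data. They also proved a matching lower bound for a class of first order methods. A related statistical question is how many rounds are needed to learn as well as one can from the pooled data~\cite{srebro2014}.

The known lower bounds leave two gaps. (a) Those for many rounds restrict the algorithm: it must stay in a span of gradients and related vectors~\cite{arjevani2015,lee2017}, or it reaches its data through a limited number of oracle calls~\cite{woodworth2018}. The unrestricted bounds of~\cite{arjevani2015,dagan2019,dagan2020} concern a single round. (b) The hard instances for many rounds in~\cite{arjevani2015} place the data adversarially. Arjevani and Shamir~\cite{arjevani2015} note that their bounds do not apply to random partitions, and they leave assumption-free bounds for several rounds as an open question.

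This paper closes both gaps together. The difficulty is that each example that matters in a hard instance is held by a constant fraction of the nodes. The inputs are therefore strongly dependent. This differs from classical pointer chasing~\cite{nisan1993} and from its random partition version~\cite{chakrabarti2008}, where each piece of the input has one owner. Our main tool is a lower bound for pointer chasing when the nodes hold overlapping random parts of the input.

{\bf A parallel SGD method and its optimality.}
In a {\it round}, all nodes simultaneously write self-delimiting bit strings on a public board. A message can be any function of the node's data, the earlier rounds, and public and private coins. The output $\what$ is a function of the final board and the public coins. A {\it $(T,C)$ protocol} always uses at most $T$ rounds and at most $C$ bits in total. Local computation is unlimited. Such protocols can simulate master-slave and AllReduce methods.

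Algorithm 1 is the method whose round count we show to be nearly optimal. It is an accelerated proximal point method. Each subproblem is solved by SVRG~\cite{johnson2013}, that is, by SGD with a gradient correction, on the examples of one node. The parameters $J$, $R$ and $\rho$ are specified in the analysis.

\begin{algorithm2e}[ht]
\caption{Minimizing $f$ on randomly partitioned data ({\it com:} communication)}
Set $\nu=\max\{3\lambda,100J/n\}$, $\mu=\lambda+\nu$, $\theta=\sqrt{\mu/\lambda}$ and $w^0=w^{-1}=0$\;
Node 1 draws, once, the examples and coins for $J$ SVRG epochs\;
\For{$r=0,\ldots,R-1$}{
1. Set $c^r=w^r+\frac{\theta-1}{\theta+1}(w^r-w^{r-1})$ and $f_r(w)=f(w)+\frac\nu2\|w-c^r\|^2$\;
2. Starting from $v=0$, node 1 runs the $J$ epochs on $f_r$ ({\it com} per epoch: the local gradients at $v$, then the new $v$). If $n<102J$, use $O(J)$ batch gradient steps instead\;
3. Let $w^{r+1}$ be $v$ rounded to a grid of mesh $\rho$ with a fresh, public, uniformly random shift\;
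}
Output $w^R$\;
\end{algorithm2e}

{\bf Theorem 1.} Let the $\ell_i$ in (\ref{obj}) be any convex functions with 1-Lipschitz gradients and $\|\grad\ell_i(0)\|\le1$. Let $\lambda\le1$ and $0<\epsilon<1$. On a random partition, Algorithm 1 attains $f(\what)-f^\star\le\epsilon$ with probability at least $1-\epsilon$ in $\Ot(1+\sqrt{\kappa/n})$ rounds. Each node writes $\Ot(d)$ bits per round. Here $\Ot$ hides powers of $\log(2dN\kappa/\epsilon)$.

This theorem combines known ideas. The rate is that of~\cite{lee2017}, and the reuse of one sample across accurately solved subproblems is due to Jin, Karmarkar, Sidford and Wang~\cite{jin2025}. We prove it so that the upper and lower bounds are in the same model. The new results are the lower bounds.

{\bf Theorem 2.} There is an absolute constant $c>0$ with the following property. Put $b=1$ for the squared hinge loss and $b=\ln(1000n)$ for the logistic loss. Let $\Gamma=\sqrt{\kappa/n}\ge1$ and $\Lambda=\log_2(2P\Gamma)$, and assume
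\[
\Gamma\ge b\Lambda/c,\qquad P\ge\Lambda/c,\qquad n\ge P^2\Gamma^3\Lambda^3,\qquad d\ge c^{-2}\,b\,\Gamma^3\Lambda\ln n .
\]
Consider any $(T,C)$ protocol with
\[
T\le\frac{c\,\Gamma}{b\Lambda}\qquad\mbox{and}\qquad C\le\frac{n}{P^2\Gamma^3\Lambda^3}.
\]
Then there is a linearly separable distribution with $\|x\|\le1$ such that, on independent examples from it, $\Prob\big(f(\what)-f^\star\le\frac1{20n}\big)\le\frac14$.

Algorithm 1 fits within this budget once $n$ exceeds $dP^3\Gamma^4$ by a polylogarithmic factor. Its number of rounds is then optimal up to logarithms. A common choice is a constant regularizer on the total loss, which means $\kappa=\Theta(N)$. Then $\Gamma=\Theta(\sqrt P)$, and the squared hinge loss needs $\Omega(\sqrt P/\log P)$ rounds. For large $n$ this remains true if the nodes exchange Hessians, sketches or raw examples, up to a number of bits linear in $n$.

The next result concerns generalization and allows any bit budget. An example is now a convex, $G$-Lipschitz function $\ell$ on $\R^d$ with $H$-Lipschitz gradient. The value $H=\infty$ means that no smoothness is assumed. Let $F=\E\,\ell$. The {\it excess risk} of a protocol is $\E F(\what)-\min_{\|w\|\le B}F(w)$. Define
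\[
{\cal R}(T)=\frac{GB}{\sqrt{nP}}+\min\Big\{\frac{GB}{T\sqrt n},\ \frac{HB^2}{nT^2}\Big\}.
\]

{\bf Theorem 3.} Let $n,P,T,C\ge1$ and $\Lambda=\log_2(2PT)$. Each node receives $n$ independent examples. There is an absolute constant $c>0$ such that the following hold.

(a) If $d\ge nT^3\Lambda^3\log_2(2CPT)/c$, then every $(T,C)$ protocol has excess risk at least $c\,{\cal R}(\Lambda T)$ on some distribution.

(b) In every dimension there is a protocol with excess risk $O({\cal R}(T))$ on every distribution. It uses $\Ot(T)$ rounds, with $\Ot(d)$ bits per node per round. Here $\Ot$ hides powers of $\log(2dNT)$.

In (a) the dimension grows only logarithmically with $C$, so messages of any length polynomial in $d$ are covered. Up to logarithms, the number of rounds needed to reach the pooled rate $GB/\sqrt N$ in high dimension is therefore
\[
1+\min\big\{\sqrt P,\ (HB/G)^{1/2}(P/n)^{1/4}\big\}.
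\]

{\bf Following pointers with overlapping data.}
Both lower bounds come from the following game. Set
\begin{equation}
k=\lceil2\log_2(64PT)\rceil,\qquad K=k(T+1).
\label{kK}
\end{equation}
A {\it position} is a pair $e=(j,a)$ with layer $j\in[K]$ and name $a\in[Q]$. A table $\pi$ assigns independent uniform values $\pi(e)\in[Q]$ to the positions. It defines a path by
\[
s_0=1,\qquad e_j=(j,s_{j-1}),\qquad s_j=\pi(e_j).
\]
Node $p$ receives a private set $I_p$ of positions and the values of $\pi$ on it. Each position belongs to each $I_p$ independently with probability $1/4$. The nodes try to guess $s_K$.

{\bf Theorem 4.} Suppose that $C\le Q/(10^6k^5P^2T^2)$. If a $(T,C)$ protocol outputs a set $U\subseteq[Q]$, then
\[
\Prob(s_K\in U)\le\frac18+\frac{2\,\E|U|}{Q}.
\]

The proof rests on three facts. (1) A node's messages are sensitive to few entries of $\pi$, because the set it holds is private and random. (2) If the board is insensitive to $k$ consecutive pointers of the path, then each node is likely to miss one of them. The rest of the path then looks to that node like a path from a random start. (3) Given $\pi$ the nodes are independent, so their sensitivities can be added. The conditioning used for (1) is adapted from the set disjointness bound of~\cite{baryossef2004}. The resampling in (2) is in the spirit of the hybrid argument of~\cite{bennett1997}.

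Fix the public coins, and let $\tau_t$ be the board after $t$ rounds. Generate $I_p$ in two stages. First put each position in a set $A_p$ with probability $1/2$. Then keep each member of $A_p$ with probability $1/2$. Let $V_p=(A_p,\pi|_{A_p})$.

For a board $\tau$, let $\alpha_p(\tau|V_p)$ be the probability that node $p$ writes its messages in $\tau$ when it is shown the other messages in $\tau$. This probability is over the second stage and the node's private coins. Let $\alpha_p(\tau|\pi)$ be its average over $A_p$. Then
\begin{equation}
\Prob(\tau|\pi)=\prod_p\alpha_p(\tau|\pi),\qquad
\Prob(\tau|\pi,A_p)=\alpha_p(\tau|V_p)\prod_{p'\ne p}\alpha_{p'}(\tau|\pi).
\label{product}
\end{equation}
Let $\pi^{e,v}$ be $\pi$ with the value at $e$ replaced by $v$, and let $V_p^{e,v}=(A_p,\pi^{e,v}|_{A_p})$. With $v$ uniform in $[Q]$, define the sensitivities
\[
\psi_{p,t}(e)=\E_v\Big(1-\frac{\alpha_p(\tau_t|V_p^{e,v})}{\alpha_p(\tau_t|V_p)}\Big)_+,\qquad
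\delta_{p,t}(e)=\E_v\Big(1-\frac{\alpha_p(\tau_t|\pi^{e,v})}{\alpha_p(\tau_t|\pi)}\Big)_+ .
\]
The denominators are positive almost surely, and both quantities lie in $[0,1]$. The function $\psi_{p,t}$ depends only on $V_p$, on $\tau_{t-1}$ and on node $p$'s message in round $t$. Given $(\pi,\tau_t)$, the law of $A_p$ is its prior reweighted by $\alpha_p(\tau_t|V_p)/\alpha_p(\tau_t|\pi)$. Convexity of the positive part therefore gives
\begin{equation}
\delta_{p,t}(e)\le\E[\psi_{p,t}(e)\,|\,\pi,\tau_t].
\label{jensen}
\end{equation}

{\bf Lemma 1.} For every $p$ and $t$, $\ \E\sum_e\psi_{p,t}(e)^2\le64C$.

{\it Proof.} Let $Z_e=\one[e\in I_p]$ if $e\in A_p$, and $Z_e=\pi(e)$ otherwise. The $Z_e$ are independent given $V_p$, and the board takes at most $2^C$ values. So the mutual informations, measured in nats, satisfy
\begin{equation}
\sum_e I(\tau_t;Z_e\,|\,V_p)\le C.
\label{info}
\end{equation}
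Fix $e$, and condition on $A_p\setminus\{e\}$ and on the values of $\pi$ there. Let $\alpha_\bot(\tau)$ be node $p$'s factor when it does not hold $e$, and let $\alpha_v(\tau)$ be its factor when it holds $e$ with value $v$. Let $\beta_v(\tau)$ be the conditional mean of $\prod_{p'\ne p}\alpha_{p'}(\tau|\pi)$ given also $\pi(e)=v$, and put $\bar\beta=\E_v\beta_v$. Given $\pi(e)=v$, the law of the board is $\alpha_v\beta_v$ if node $p$ holds $e$, and $\alpha_\bot\beta_v$ if it does not. Using the Euclidean norm over boards, put
\[
D_v=\big\|\sqrt{\alpha_v\beta_v}-\sqrt{\alpha_\bot\beta_v}\big\|,\qquad
D'_v=\Big\|\sqrt{\alpha_\bot\beta_v}-\sqrt{\alpha_\bot\bar\beta}\Big\| .
\]
The Kullback--Leibler divergence is at least the squared distance between square roots. If $e\in A_p$, the information is the mean divergence of two laws from their midpoint, which is at least $D_v^2/4$. If $e\notin A_p$, it is at least $\E_v(D'_v)^2$. Averaging over the conditioning,
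\begin{equation}
I(\tau_t;Z_e\,|\,V_p)\ge\tfrac18\,\E D_v^2+\tfrac12\,\E(D'_v)^2 .
\label{hell}
\end{equation}

If $e\notin A_p$, then $\psi_{p,t}(e)=0$. If $e\in A_p$ and $\pi(e)=v$, then $\alpha_p(\cdot|V_p)=(\alpha_\bot+\alpha_v)/2$. Let $v'$ be an independent uniform value. Jensen's inequality gives
\[
\E\,\psi_{p,t}(e)^2\le\frac12\,\E\sum_\tau\beta_v\,\frac{(\alpha_v-\alpha_{v'})_+^2}{2(\alpha_\bot+\alpha_v)}
\le\E\sum_\tau\beta_v\big(\sqrt{\alpha_v}-\sqrt{\alpha_{v'}}\big)_+^2 .
\]
Since $(\sqrt{\alpha_\bot}-\sqrt{\alpha_{v'}})_+\le\sqrt{\alpha_\bot}$, we have pointwise
\[
\sqrt{\beta_v}\big(\sqrt{\alpha_v}-\sqrt{\alpha_{v'}}\big)_+
\le\sqrt{\beta_v}\,\big|\sqrt{\alpha_v}-\sqrt{\alpha_\bot}\big|
+\sqrt{\beta_{v'}}\,\big|\sqrt{\alpha_\bot}-\sqrt{\alpha_{v'}}\big|
+\sqrt{\alpha_\bot}\,\big|\sqrt{\beta_v}-\sqrt{\beta_{v'}}\big| .
\]
The right side has norm at most $D_v+D_{v'}+D'_v+D'_{v'}$. Hence $\E\psi_{p,t}(e)^2\le8\E D_v^2+8\E(D'_v)^2$. Now apply (\ref{hell}) and (\ref{info}). \qed

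{\it Proof of Theorem 4.} For $0\le t\le T$ let $W_t=\{kt+1,\ldots,k(t+1)\}$. Let $\good_t$ be the event
\[
\sum_p\delta_{p,t}(e_q)\le\tfrac12\quad\mbox{for all }q\in W_t .
\]
It is determined by $(\pi,\tau_t)$, and $\good_0$ always holds. Nonnegative numbers satisfy $\prod r_p\ge1-\sum(1-r_p)_+$. So on $\good_t$, for each $q\in W_t$ and each set $S$ of nodes,
\begin{equation}
\prod_{p\in S}\alpha_p(\tau_t|\pi)\le2\,\E_v\prod_{p\in S}\alpha_p(\tau_t|\pi'),\qquad\pi'=\pi^{e_q,v}.
\label{resample}
\end{equation}
The position $e_q$ depends only on the layers before $q$. Therefore $\pi'$ is a uniform table, and the overwritten value $s_q=\pi(e_q)$ is uniform and independent of $\pi'$.

Fix $t<T$, a node $p$, and layers $q\in W_t$ and $j\in W_{t+1}$. We claim that
\begin{equation}
\E\big[\one_{\good_t}\,\one[e_q\notin A_p]\,\psi_{p,t+1}(e_j)\big]\le23\sqrt{kC/Q}.
\label{claim}
\end{equation}
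Let $m$ denote node $p$'s message in round $t+1$. By (\ref{product}), the left side equals
\[
\E_{\pi,A_p}\sum_{\tau_t,m}\one_{\good_t}\,\one[e_q\notin A_p]\;\alpha_p(\tau_t,m|V_p)\;\psi_{p,t+1}(e_j)\prod_{p'\ne p}\alpha_{p'}(\tau_t|\pi).
\]
Apply (\ref{resample}) to the last product. When $e_q\notin A_p$, the tables $\pi$ and $\pi'$ give the same $V_p$, and hence the same $\alpha_p$ and the same function $\psi_{p,t+1}$. Rewrite these in terms of $\pi'$ and drop the indicators. What remains is twice the expectation of $\psi_{p,t+1}(e_j)$ in an ordinary run of the protocol on $\pi'$. In that run $e_j$ is reached by following $\pi'$ from the independent uniform name $s_q$.

Let $\omega$ be the conditional law of this position given $\pi'$. Two independent starting names have met by this point with probability at most $(j-q)/Q$. Thus $\E\sum_e\omega(e)^2\le2k/Q$. By the Cauchy--Schwarz inequality and Lemma 1,
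\[
2\,\E\sum_e\omega(e)\,\psi_{p,t+1}(e)\le2\sqrt{(2k/Q)\,64C}\le23\sqrt{kC/Q},
\]
which proves (\ref{claim}).

The set $A_p$ contains all the positions $e_q$, $q\in W_t$, with probability $2^{-k}$. Markov's inequality, (\ref{jensen}) and (\ref{claim}) now give
\[
\Prob(\good_t\setminus\good_{t+1})\le2\sum_{j\in W_{t+1}}\sum_p\E\big[\one_{\good_t}\,\psi_{p,t+1}(e_j)\big]
\le2kP\big(2^{-k}+23k\sqrt{kC/Q}\big).
\]
We have $2^{k/2}\ge\max\{k,64PT\}$. Summing over $t<T$ shows that $\good_T$ fails with probability at most $\frac1{32}+\frac{46}{1000}<\frac18$.

Finally, apply (\ref{resample}) with $t=T$, $q=K$ and all the nodes. In the run on $\pi'$, the name $s_K$ is uniform and independent of the board. Hence $\Prob(\good_T,\ s_K\in U)\le2\E|U|/Q$. Averaging over the public coins completes the proof. \qed

{\bf From pointers to classifiers.}
We turn the table into examples. Along the path they form a chain of differences, as in oracle lower bounds~\cite{nesterov2004,woodworth2016}. The examples off the path hide the chain, and one weight vector classifies all of them correctly.

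Let $1/Q\le\zeta\le1/(4K)$ and $d'=\lceil4\zeta^{-2}\ln Q\rceil$. Fix unit vectors $u_1,\ldots,u_Q\in\R^{d'}$ with $|u_a\cdot u_{a'}|\le\zeta$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Their Gram matrix has norm at most $1+Q\zeta\le2Q\zeta$. So for every $z\in\R^{d'}$ and $\xi>0$,
\begin{equation}
\frac1Q\,\big|\{a:z\cdot u_a>\xi\}\big|\le\frac{2\zeta\|z\|^2}{\xi^2}.
\label{list}
\end{equation}
Write $w=(w_0,w_1,\ldots,w_K)$, with $w_0\in\R$ and $w_j\in\R^{d'}$ for $j\ge1$. For $e=(j,a)$ define $x_e$ by
\[
2\,w\cdot x_e=w_j\cdot u_{\pi(e)}+\frac{w_0}K-
\begin{cases}w_{j-1}\cdot u_a,&j\ge2,\\ w_0\,\one[a=1],&j=1.\end{cases}
\]
Then $\|x_e\|\le1$, and $x_e$ is determined by $e$ and $\pi(e)$. The dimension is $1+Kd'$; in a larger dimension we pad with zeros.

We use two properties of these examples. First, the margins along the path telescope:
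\begin{equation}
\sum_{j=1}^K w\cdot x_{e_j}=\tfrac12\,w_K\cdot u_{s_K}.
\label{tele}
\end{equation}
Second, for $h>0$ the vector $w^{(h)}=h(1,u_{s_1},\ldots,u_{s_K})$ satisfies
\begin{equation}
\|w^{(h)}\|^2=(K+1)h^2,\qquad w^{(h)}\cdot x_e\ge\frac h{4K}\quad\mbox{for every }e.
\label{planted}
\end{equation}
Indeed, its margin is $h/(2K)$ on the path and at least $(h/K-2\zeta h)/2$ elsewhere.

{\it Proof of Theorem 2.} We may take $T=\lfloor c\Gamma/(b\Lambda)\rfloor\ge1$. Define $k$ and $K$ by (\ref{kK}), and put $Q=\lceil8n/K\rceil$ and $\zeta=K/\Gamma^2$. Since $12\le k\le13\Lambda$, a small enough $c$ gives
\[
\max\Big\{24,\frac{c\Gamma}{b\Lambda}\Big\}\le K\le\frac{\Gamma}{100b},\qquad
\frac{Q}{10^6k^5P^2T^2}\ge\frac{4n}{10^6k^6P^2T^3}\ge\frac n{P^2\Gamma^3\Lambda^3}.
\]
So Theorem 4 applies, and $1/Q\le\zeta\le1/(4K)$. The dimension $1+Kd'$ is $O(\Gamma^4K^{-1}\ln n)$, which is at most $d$. The number of positions, $M=KQ$, lies between $8n$ and $9n$.

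Let ${\cal D}_\pi$ be the uniform distribution on the examples $(x_e,+1)$.\footnote{Flipping the signs of $x$ and $y$ together at random balances the labels and leaves $f$ unchanged.} It is separable by (\ref{planted}). A node in the game can produce $n$ independent examples from ${\cal D}_\pi$ whenever $|I_p|\ge n$. It draws $n$ independent indices from $[M]$, and maps the distinct ones into $I_p$ by a uniformly random injection. By symmetry, the resulting positions are independent and uniform. If $|I_p|<n$, the node uses arbitrary data. By Chernoff's bound, this happens at some node with probability at most $Pe^{-M/32}\le1/100$.

Each path position occurs in the pooled data $N/M\ge P/9$ times in expectation. So, except with probability $Ke^{-P/72}\le1/100$, each makes up at least a fraction $1/(18n)$ of the data. On that event, convexity of $l$ and (\ref{tele}) give
\begin{equation}
f(w)\ge\frac\lambda2\|w\|^2+\frac K{18n}\;l\Big(\frac{w_K\cdot u_{s_K}}{2K}\Big)\quad\mbox{for all }w.
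\label{flow}
\end{equation}
For an upper bound on $f^\star$, take $h=4Kb$ in (\ref{planted}). Since $\lambda=1/(n\Gamma^2)$ and $l(b)\le1/(1000n)$,
\[
f^\star\le\frac{16K^3b^2}{n\Gamma^2}+\frac1{1000n}\le\frac K{288n}.
\]
As $K\ge24$, an output with error at most $1/(20n)$ has $f(\what)<K/(144n)$. Both losses are nonincreasing, with $l(1/2)\ge1/8$. So (\ref{flow}) forces
\[
\|\what\|^2\le K\Gamma^2/72\qquad\mbox{and}\qquad\what_K\cdot u_{s_K}>K.
\]
Let $U=\{a:\what_K\cdot u_a>K\}$ if the norm bound holds, and let $U$ be empty otherwise. By (\ref{list}), $|U|/Q\le1/36$. By Theorem 4, the success probability averaged over $\pi$ is at most $\frac18+\frac2{36}+\frac2{100}<\frac14$. Some ${\cal D}_\pi$ therefore has the required property. \qed

{\it Proof of Theorem 3(a).} The term $GB/\sqrt N$ is the classical lower bound for $N$ pooled examples~\cite{nemirovski1983}. It already holds for linear losses in one dimension, so it holds for every $H$. It remains to prove the second term.

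Define $k$ and $K$ by (\ref{kK}), and put $Q=\lceil10^6k^5P^2T^2C\rceil$ and $\zeta=1/(256(K+1))$. Take $n$ independent tables, and place their examples $x_e$ in mutually orthogonal subspaces. The dimension $n(1+Kd')$ is at most $d$. Set
\[
h=\frac B{\sqrt{n(K+1)}},\qquad\gamma=\frac h{4K},\qquad\eta=1-(3/4)^{1/n}\in\Big[\frac1{4n},\frac1{3n}\Big].
\]
To draw a loss, put each position of each table in a set $S$ independently with probability $\eta$. Let
\[
Y_S=\{w:\ \|w\|\le B,\ \ w\cdot x_e\ge\gamma\mbox{ for all }e\in S\},\qquad\ell(w)=\phi(\dist(w,Y_S)).
\]
Here $\phi(r)=\min_{0\le s\le r}\{Gs+\frac H2(r-s)^2\}$, and $\phi(r)=Gr$ if $H=\infty$. The function $\phi$ is convex and nondecreasing, with $\phi(r)\ge\frac12\min\{Gr,Hr^2\}$. The loss is $G\dist(\cdot,Y_S)$ or its Moreau envelope, so it belongs to the required class.

By (\ref{planted}), the concatenation of the $n$ vectors $w^{(h)}$ lies in every $Y_S$. The optimal risk is thus zero. Projecting onto the ball of radius $B$ increases no loss, so we may assume that $\|\what\|\le B$.

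The $n$ sets drawn at a node cover each position independently with probability $1/4$. Fix one table and treat the others as public coins. The nodes in the game can then generate their losses exactly, using private coins. Apply Theorem 4 to this table, with $U=\{a:\what_K\cdot u_a>h/4\}$ defined from its block of $\what$. By (\ref{list}), the sum of $|U|/Q$ over the tables is at most $32\zeta B^2/h^2=n/8$. So the expected number of tables with $s_K\in U$ is at most $3n/8$.

For a path position $e$, let $g_e=(\gamma-\what\cdot x_e)_+$. In a table with $s_K\notin U$, identity (\ref{tele}) shows that the $g_e$ sum to at least $K\gamma/2$. Summing over the path positions of all tables,
\begin{equation}
\E\sum_e g_e\ge nK\gamma/4.
\label{viol}
\end{equation}
Within a table, $x_{e_j}=\frac12(o_j-o_{j-1}+o_0/K)$ for orthonormal vectors $o_0,\ldots,o_K$. Hence every set $S'$ of path positions satisfies $\|\sum_{e\in S'}x_e\|\le\frac32\sqrt{|S'|}$. Draw a fresh $S$, and let $S'$ consist of its path positions with $g_e>0$. If $S'$ is nonempty, adding the corresponding constraints gives
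\[
\dist(\what,Y_S)\ge\frac2{3\sqrt{|S'|}}\sum_{e\in S'}g_e .
\]
Given $e\in S'$, the mean of $|S'|$ is at most $1+\eta nK\le K$. By Jensen's inequality and (\ref{viol}),
\[
\E\dist(\what,Y_S)\ge\frac{2\eta}{3\sqrt K}\,\E\sum_e g_e\ge\frac{\gamma\sqrt K}{24}\ge\frac B{200K\sqrt n}.
\]
By Jensen's inequality again, the excess risk is at least $\phi(B/(200K\sqrt n))$. Since $K=O(\Lambda T)$, this proves the claim. \qed

{\bf Analysis of the method.}
We use three standard results.

(i) Suppose that an average of convex functions with $L$-Lipschitz gradients is $\mu$-strongly convex. Run an SVRG epoch with step $1/(10L)$ on $\lceil50L/\mu\rceil$ independent uniform examples, and return a random iterate. This halves the expected objective gap~\cite[Theorem 1]{johnson2013}.

(ii) Let $\bar f$ be $\sigma$-strongly convex with $\nu$-Lipschitz gradient and minimizer $w^\star$. Let $\theta^2=\nu/\sigma$, and let $c^r$ be as in step 1. Nesterov's update $w^{r+1}=c^r-\grad\bar f(c^r)/\nu$ satisfies $\Phi_{r+1}\le(1-1/\theta)\Phi_r$ for any $w^r$ and $w^{r-1}$~\cite{nesterov2004,bansal2019}, where
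\[
\Phi_r=\bar f(w^r)-\bar f(w^\star)+\frac\sigma2\big\|w^r+(\theta-1)(w^r-w^{r-1})-w^\star\big\|^2 .
\]

(iii) For independent convex $G$-Lipschitz losses, the minimizer $w^\star$ of (\ref{obj}) has excess risk at most $\lambda B^2/2+4G^2/(\lambda N)$~\cite[Chapter 13]{shalev2014}.

{\it Proof of Theorem 1.} Let ${\cal L}=\log_2(2dN\kappa/\epsilon)$, and let $J$ be a sufficiently large constant multiple of $\lceil{\cal L}\rceil$. Consider the envelope $\bar f(z)=\min_w\{f(w)+\frac\nu2\|w-z\|^2\}$. It has the same minimizer and minimum as $f$. It satisfies the assumptions of (ii) with $\sigma=\lambda\nu/\mu\in[3\lambda/4,\lambda]$, and its gradient step from $c^r$ is the minimizer of $f_r$.

First consider the {\it ideal} sequence, in which step 2 returns this minimizer exactly. Rounding moves a point by at most $\rho\sqrt d$. Also, $\sqrt{\Phi_{r+1}}$ is $\sqrt\nu$-Lipschitz in $w^{r+1}$, because $(\bar f-f^\star)^{1/2}$ is $\sqrt{\nu/2}$-Lipschitz and $\sigma\theta^2=\nu$. Since $\Phi_0\le\kappa$, result (ii) gives
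\[
\sqrt{\Phi_r}\le e^{-r/(2\theta)}\sqrt\kappa+2\theta\rho\sqrt{\nu d}.
\]
Take $\rho=\sqrt{\epsilon/\kappa}/(8\theta\sqrt{\nu d})$. For a suitable $R=O(\theta{\cal L})$ we get $\Phi_R\le\epsilon/(4\kappa)$, and so
\[
f(w^R)-f^\star\le\|w^R-w^\star\|^2\le3\kappa\Phi_R\le\epsilon.
\]
All ideal points have norm $e^{O({\cal L})}$. They depend only on the pooled data and the grid shifts. In particular, they are independent of the partition and of the SVRG coins.

We now show that the actual sequence equals the ideal one with high probability. This use of a random shift goes back to Saks and Zhou~\cite{saks1999}. If $n\ge102J$, the $J$ epochs need at most $J(51+50/\mu)\le n$ draws. Node 1 holds a uniform $n$-subset of the data, so the random injection used in the proof of Theorem 2 gives it that many independent uniform draws. By (i), running step 2 at an ideal $c^r$ in exact arithmetic leaves an expected gap of $2^{-J}e^{O({\cal L})}$. If $n<102J$, then $f_r$ has condition number at most 3, and batch gradient steps give the same bound.

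Put $\xi=\epsilon\rho/(4dR)$. By strong convexity and Markov's inequality, the result is within $\xi/2$ of the minimizer of $f_r$, except with probability $\epsilon/(2R)$. Each SGD step is nonexpansive in the current point, so an epoch is an $O(n)$-Lipschitz function of the vectors communicated to it. Over $J$ epochs, magnitudes and errors therefore grow by at most $e^{O({\cal L}^2)}$. Sending $O({\cal L}^2)$ bits per coordinate keeps the additional error below $\xi/2$.

The minimizer has a coordinate within $\xi$ of a rounding boundary with probability at most $2d\xi/\rho=\epsilon/(2R)$. All these exceptional events are defined at the ideal points, and their total probability is at most $\epsilon$. Outside them, induction on $r$ shows that the two sequences agree. The number of rounds is $O(RJ)$, and $\theta^2\le4+100J\kappa/n$. \qed

{\it Proof of Theorem 3(b).} Let $H'=\min\{H,GT\sqrt n/B\}$. If $H'<H$, replace each loss by its Moreau envelope with $H'$-Lipschitz gradient. This changes the loss by at most $G^2/(2H')=GB/(2T\sqrt n)$. Set
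\[
\lambda=\max\Big\{\frac G{B\sqrt N},\ \frac{H'}{nT^2}\Big\}.
\]
By (iii), the exact regularized minimizer $w^\star$ has excess risk $O({\cal R}(T))$.

The gradients of the losses are $\lambda nT^2$-Lipschitz. After rescaling the variable and the losses, Theorem 1 applies with $\kappa=nT^2$. Run it with $\epsilon=(2\kappa N)^{-3}$, which takes $\Ot(T)$ rounds. In the original units, project the output onto the ball of radius $G/\lambda$, which contains $w^\star$. Then $\E\|\what-w^\star\|=O(G/(\lambda N))$. This adds $O(G^2/(\lambda N))=O(GB/\sqrt N)$ to the risk. \qed

{\bf Conclusion and discussion.}
Local SGD on a random share of $n$ examples reduces the number of rounds from about $\sqrt\kappa$ to about $\sqrt{\kappa/n}$. Under the assumptions of Theorem 2, no other use of the local data and no other choice of messages does substantially better in the worst case. In that regime the loss of efficiency with more nodes cannot be designed away.

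Some questions remain open.
(a) Theorem 2 says something about methods that exchange weight vectors only when $n$ is much larger than $d$. It does not cover the experiment of~\cite{mahajan2013}, where $d>n$. Theorem 3 covers high dimensions, but its hard losses involve many linear constraints each.
(b) The proofs use losses that are not quadratic. Least squares can be solved in one round with $\Ot(Pd^2)$ bits, so an analogue of Theorem 2 for it would need a smaller budget and a different construction.
(c) The bit budget in Theorem 2 loses a polynomial factor in $P$ and $\kappa/n$, which we have not optimized.

\begin{thebibliography}{99}

\bibitem{mahajan2013}
D.~Mahajan, S.~S. Keerthi, S.~Sundararajan, and L.~Bottou, ``A parallel SGD method with strong convergence,'' arXiv:1311.0636, 2013.

\bibitem{shamir2014}
O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in {\em ICML}, 2014.

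\bibitem{zhang2015}
Y.~Zhang and L.~Xiao, ``DiSCO: Distributed optimization for self-concordant empirical loss,'' in {\em ICML}, 2015.

\bibitem{hendrikx2020}
H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e, ``Statistically preconditioned accelerated gradient method for distributed optimization,'' in {\em ICML}, 2020.

\bibitem{lee2017}
J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang, ``Distributed stochastic variance reduced gradient methods by sampling extra data with replacement,'' {\em JMLR}, vol.~18, 2017.

\bibitem{srebro2014}
O.~Shamir and N.~Srebro, ``Distributed stochastic optimization and learning,'' in {\em Allerton Conference}, 2014.

\bibitem{arjevani2015}
Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in {\em NIPS}, 2015.

\bibitem{woodworth2018}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' in {\em NeurIPS}, 2018.

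\bibitem{dagan2019}
Y.~Dagan, G.~Kur, and O.~Shamir, ``Space lower bounds for linear prediction in the streaming model,'' in {\em COLT}, 2019.

\bibitem{dagan2020}
Y.~Dagan and V.~Feldman, ``Interaction is necessary for distributed learning with privacy or communication constraints,'' in {\em STOC}, 2020.

\bibitem{nisan1993}
N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' {\em SIAM J. Comput.}, vol.~22, 1993.

\bibitem{chakrabarti2008}
A.~Chakrabarti, G.~Cormode, and A.~McGregor, ``Robust lower bounds for communication and stream computation,'' in {\em STOC}, 2008.

\bibitem{johnson2013}
R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in {\em NIPS}, 2013.

\bibitem{jin2025}
Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang, ``Reusing samples in variance reduction,'' arXiv preprint, 2025.

\bibitem{baryossef2004}
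Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, ``An information statistics approach to data stream and communication complexity,'' {\em J. Comput. Syst. Sci.}, vol.~68, 2004.

\bibitem{bennett1997}
C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani, ``Strengths and weaknesses of quantum computing,'' {\em SIAM J. Comput.}, vol.~26, 1997.

\bibitem{nesterov2004}
Y.~Nesterov, {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{woodworth2016}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in {\em NIPS}, 2016.

\bibitem{nemirovski1983}
A.~Nemirovski and D.~Yudin, {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{bansal2019}
N.~Bansal and A.~Gupta, ``Potential-function proofs for gradient methods,'' {\em Theory of Computing}, vol.~15, 2019.

\bibitem{shalev2014}
S.~Shalev-Shwartz and S.~Ben-David, {\em Understanding Machine Learning}. Cambridge University Press, 2014.

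\bibitem{saks1999}
M.~Saks and S.~Zhou, ``${\rm BP_HSPACE}(S)\subseteq{\rm DSPACE}(S^{3/2})$,'' {\em J. Comput. Syst. Sci.}, vol.~58, 1999.

\end{thebibliography}

\end{document}
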